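# Minimax rates for Kendall quantiles and contrasts on the unit square: a threshold at smoothness 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Berthet and Fort attach to a bivariate distribution function $F$ a quantile generator $\mathcal G_F$, obtained by conditioning along the level curves of $F$. They compare two distributions through the contrast $C(F,G)=\int|\mathcal G_F-\mathcal G_G|^2$. We determine the minimax rates for both objects when the densities live on the unit square, are bounded below and lie in a Hölder ball of order $s>0$. For $\mathcal G_F$, in $L^1$ or $L^2$, the rate is $n^{-s/2}$ if $s\le1/2$ and $n^{-s/(2s+1)}$ if $s\ge1/2$. For $C(F,G)$ it is $n^{-s}$ if $s<1/2$, $n^{-1/2}\log n$ if $s=1/2$, and $n^{-1/2}$ if $s>1/2$. The lower bounds already hold for copulas, with $G$ known and uniform. The upper bounds are attained by sorting one half of the sample into strips drawn from the other half.

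**Keywords** Bivariate quantiles · Kendall distribution · Minimax lower bound · Transport cost · Copula · Lacunary series.

**AMS Subject Classification:** 62G05; 62C20; 62G30; 62H05

## 1 Introduction

We study how fast the bivariate Kendall quantiles of Berthet and Fort [4], and their transport cost, can be learned from data. The answer depends on the fact that the conditioning curves are themselves unknown.

### 1.1 The univariate benchmark

Let $F$ and $G$ be distribution functions (d.f.'s) on $[0,1]$ with densities at least $1/2$. The empirical d.f. satisfies $\|F_n^{-1}-F^{-1}\|_\infty\le2\|F_n-F\|_\infty$. Hence the generator $F^{-1}$ and the cost $\int(F^{-1}-G^{-1})^2$ are estimated at rate $n^{-1/2}$, without any smoothness.

In the plane, [4] observes that one of its two families of curves is learned more slowly than the other. It also announces that the cost still obeys a central limit theorem at the usual rate (Sections 5.3 and 6.3.2 there). We ask how much of the first loss is unavoidable, and how little smoothness suffices for the usual rate.

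### 1.2 Kendall quantiles and contrast

**The classes.** Let $\mathbb U=(0,1)^2$ and let $U(x)=x_1x_2$ be the uniform d.f. Fix $s,L>0$. The norm $\|\cdot\|_{\mathcal C^s}$ adds the sup norms of the derivatives of order less than $s$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of order $\lceil s\rceil-1$. Let $\mathbb F_s$ be the set of d.f.'s on $[0,1]^2$ with a $\mathcal C^1$ density $f$ such that
$$f\ge1/2,\qquad\|f-1\|_{\mathcal C^s}\le L.$$
The $\mathcal C^1$ condition is only qualitative and places us in the setting of [4]. Let $\mathbb C_s\subset\mathbb F_s$ consist of the copulas with a $\mathcal C^\infty$ density.

**Generator.** Let $X=(X_1,X_2)$ have d.f. $F$, and let $K_F$ be the Kendall d.f., that is, the d.f. of $F(X)$. The level sets $\{F=a\}$ are decreasing curves, called Q-curves. Let $x_F(a,r)$ be the point of $\{F=a\}$ whose abscissa is the $r$-quantile of $X_1$ given $F(X)=a$. The generator
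$$\mathcal G_F(t,r)=x_F(K_F^{-1}(t),r),\qquad(t,r)\in\mathbb U,$$
sends the uniform law onto $F$ [4, Theorem 8].

**Transform and contrast.** The quantile transform is $\tau_{FG}=\mathcal G_G\circ\mathcal G_F^{-1}$. Its quadratic cost is the contrast [4, Definition 42]
$$C(F,G)=\mathbb E|X-\tau_{FG}(X)|^2=\int_{\mathbb U}|\mathcal G_F-\mathcal G_G|^2 .$$

### 1.3 Minimax rates

Infima below run over all estimators. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $s$ and $L$, and sample sizes exceed such a constant.

**Theorem 1.** *For an i.i.d. sample of size $n$ and $q\in\{1,2\}$,*
$$\inf_{\widehat{\mathcal G}}\sup_{F\in\mathbb F_s}\mathbb E\|\widehat{\mathcal G}-\mathcal G_F\|_{L^q(\mathbb U)}\asymp\psi_s(n):=\begin{cases}n^{-s/2},&s\le1/2,\\ n^{-s/(2s+1)},&s\ge1/2.\end{cases}$$
*The lower bound already holds on $\mathbb C_s$.*

By a change of variable, this is also the rate in $L^q(G)$ for the transform $\tau_{GF}$ from a known $G\in\mathbb F_s$.

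**Theorem 2.** *For independent i.i.d. samples of sizes $n$ and $m$ from $F$ and $G$,*
$$\inf_{\widehat C}\sup_{F,G\in\mathbb F_s}\mathbb E|\widehat C-C(F,G)|\asymp\varepsilon_s(n\wedge m),\qquad\varepsilon_s(n):=\begin{cases}n^{-s},&s<1/2,\\ n^{-1/2}\log n,&s=1/2,\\ n^{-1/2},&s>1/2.\end{cases}$$
*The lower bound $\varepsilon_s(n)$ already holds for $F\in\mathbb C_s$ and $G=U$ known. The upper bound is attained by a plug-in estimator that does not depend on $s$ or $L$.*

### 1.4 Comments

First, $s=1$ is the quantitative form of the assumptions of [4]. There the generator cannot be learned faster than $n^{-1/3}$, while the contrast is estimable at rate $n^{-1/2}$ uniformly. The lower bounds for $s\le1/2$ concern the worst case over a ball, and do not contradict a limit theorem at a fixed $\mathcal C^1$ density.

Second, the threshold has a geometric cause. The data cannot detect a smooth displacement of size $n^{-1/2}$ of one part of a Q-curve relative to another. If the density oscillates across the curves at frequency $\lambda\le\sqrt n$, such a displacement changes the relative phase of the oscillations that the curve meets. The contrast then moves by an amount of order $n^{-1/2}\lambda^{1-2s}$. At $s=1/2$ all dyadic frequencies contribute equally, which produces the logarithm.

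Third, the losses cover the whole rank square, with no trimming. Our estimators follow the strip idea of [4, Section 5]. They differ in that the sample is split, the strips narrow near the extreme ranks, and points within a strip are ordered by a coordinate.

### 1.5 Some related results

The Kendall d.f. and its empirical process are studied in [9], [3] and [14]. Those results concern the law of $F(X)$, not the conditional laws along the curves. Limit theorems for the latter are announced in [4] for a companion preprint, which we have not seen and do not use.

The closest minimax result is due to Schmidt-Hieber and Zamolodtchikov [12]. For a conditional quantile generator with an *observed* scalar covariate, they obtain the $L^1$ rate $n^{-s/(2s+1)}$ at every $s>0$. Ansari and Wiesel [1] obtain the upper bound $n^{-1/3}$ in Knothe–Rosenblatt distance, and for related plug-in functionals, under Lipschitz kernels. Here the covariate $F(X)$ is a generated one, in the sense of [11]. Theorem 1 shows that this changes the rate exactly when $s<1/2$, even with known marginals.

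Balakrishnan's lower bound [2] applies to any transport map, but in the plane it gives only $n^{-1/2}$. That rate is attained up to logarithms by planar optimal maps with smooth, strongly convex potentials [10]. The optimal quadratic cost on the square is estimable at rate $n^{-1/2}$ with no smoothness [8]. For smooth integral functionals of a univariate density, the root-$n$ threshold is $s=1/4$ [5, 6].

Our lacunary series and the dyadic summation of Section 5.3 adapt Young's ideas on Stieltjes integrals of Hölder functions [15]. Inverting a non-monotone estimate of a d.f. as in (15) comes from [7].

### 1.6 Overview

Section 2 describes the Kendall geometry in coordinates. Section 3 proves the lower bounds and needs only Section 2.1. Section 4 controls the empirical strips, and Section 5 deduces the upper bounds.

## 2 Kendall geometry in coordinates

### 2.1 Conditional laws along Q-curves

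Write $F_1(u)=F(u,1)$, $f_1=F_1'$ and $K=K_F$. We have $\partial_2F(u,y)=\int_0^uf(v,y)\,dv\asymp u$. Hence $(F(X),X_1)$ has density
$$p(a,u)=\frac{f(u,y)}{\partial_2F(u,y)}\asymp\frac1u\quad\text{if }0<a<F_1(u),\text{ where }F(u,y)=a,\tag{1}$$
and $p(a,u)=0$ otherwise. The Kendall density is $k(a)=\int_0^1p(a,u)\,du$. For $a=K^{-1}(t)$ put
$$H(t,u)=\frac1{k(a)}\int_0^up(a,v)\,dv,\qquad\ell(t)=F_1^{-1}(a).$$
Let $\gamma(t,\cdot)=\gamma_F(t,\cdot)$ be the inverse of $H(t,\cdot):[\ell(t),1]\to[0,1]$. With $F^*(x_1,x_2)=F(x_2,x_1)$,
$$\mathcal G_F(t,r)=\big(\gamma_F(t,r),\gamma_{F^*}(t,1-r)\big).\tag{2}$$
This agrees with the time parametrization of [4], in which the abscissa moves at speed $\partial_2F$. For $F=U$ we get $p=1/u$ on $\{u>a\}$, $k(a)=\log(1/a)$ and $x_U(a,r)=(a^{1-r},a^r)$.

### 2.2 Local regularity

The geometry degenerates at $t=0$ and $t=1$, so we work at the scale $d(t)=t\wedge(1-t)$. Given $t_0\in(0,1)$, write
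$$a_0=K^{-1}(t_0),\quad d=d(t_0),\quad\rho=d(a_0),\quad k_0=k(a_0).$$
Put $\bar s=s\wedge1$ and $\sigma=s\wedge\frac12$. The symbol $\Lambda$ stands for $c\log^c(2/d)$, with a constant $c$ that may change from line to line.

**Proposition 3.** *There is a constant $c_0\in(0,1/2)$ such that the following hold for $F\in\mathbb F_s$, $t_0\in(0,1)$ and $N=[t_0-c_0d,t_0+c_0d]$.*

*(i) We have $k_0\rho\asymp d$, $k_0\le\Lambda$, and $k(a)\asymp k_0$ if $|a-a_0|\le\rho/2$. For $t,t'\in N$, we have $|K^{-1}(t)-a_0|\le\rho/8$ and $|K^{-1}(t)-K^{-1}(t')|/\rho\asymp|t-t'|/d$.*

*(ii) If $a,a'$ are within $\rho/2$ of $a_0$, then $\int_0^1|p(a,u)-p(a',u)|\,du\lesssim k_0(|a-a'|/\rho)^{\bar s}$.*

*(iii) For $t,t'\in N$ and $\eta=|t-t'|/d$, the function $\gamma(t,\cdot)$ is $\Lambda$-Lipschitz and*
$$|\ell(t)-\ell(t')|\lesssim\eta,\quad|H(t,u)-H(t',u)|\lesssim\eta^{\bar s},\quad|\gamma(t,r)-\gamma(t',r)|\le\Lambda\eta^{\bar s}.$$

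*(iv) For $u\ge\ell(t_0)$, the function $b\mapsto H(t_0-bd,u)$ has $\mathcal C^s[0,c_0]$ norm $O(1)$.*

*Proof.* (i) By (1) and the substitution $w=F_1(u)\asymp u$, we have $k(a)\asymp\log(1/a)$. Thus $K(a)\asymp a\log(2/a)$ and $1-K(a)\asymp(1-a)^2$, so $d(K(a))\asymp k(a)d(a)$. The claims follow by taking $c_0$ small.

(ii) Let $a<a'$ and $\delta=a'-a$. Write $F(u,y)=u\bar F(u,y)$, where
$$\bar F(u,y)=\int_0^1\!\int_0^yf(u\xi,y')\,dy'd\xi .$$
Both $\bar F$ and $\partial_2\bar F$ are bounded in $\mathcal C^s$, and $\partial_2\bar F\ge1/2$. If $F_1(u)>a'$, the ordinates of the two Q-curves at $u$ differ by at most $2\delta/u\lesssim\delta/\rho$. Since $up=f/\partial_2\bar F$, we get $|p(a,u)-p(a',u)|\lesssim u^{-1}(\delta/\rho)^{\bar s}$, which integrates to the stated bound. The values of $u$ with $a<F_1(u)\le a'$ contribute $O(\delta/a_0)$. This is $O(k_0\delta/\rho)$ because $\rho/a_0\lesssim\log(1/a_0)$.

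(iii) The density of $H(t,\cdot)$ is $\gtrsim1/k_0$ on $(\ell(t),1)$, which gives the Lipschitz bound. The bounds on $\ell$ and $H$ follow from (i) and (ii). For $u=\gamma(t',r)$ we have $u\vee\ell(t)=\gamma(t,H(t,u))$. Therefore
$$|u-\gamma(t,r)|\le|\ell(t)-\ell(t')|+\Lambda|H(t,u)-H(t',u)|.$$

(iv) By (iii) we may assume $s>1$. The triangular map $(v,y)\mapsto(F_1(v),\bar F(v,y)/\bar F(v,1))$ is a bijection of the closed square, bounded in $\mathcal C^s$ together with its inverse. Let $g$ be the function $f\bar F(v,1)/(f_1\partial_2\bar F)$ read in these new coordinates. Then $g\asymp1$, $\|g\|_{\mathcal C^s}\lesssim1$, and $p(a,v)\,dv=g(w,a/w)\,dw/w$ with $w=F_1(v)$. For $a\le a_0\le F_1(u)$ this gives
$$k(a)=\log\frac1a\int_0^1g(a^\xi,a^{1-\xi})\,d\xi,\qquad k(a)\big(1-H(K(a),u)\big)=\int_{F_1(u)}^1g\Big(w,\frac aw\Big)\frac{dw}w .$$
Put $a=a_0-b\rho$ with $0\le b\le1/2$. The functions $a^\xi$, $a/w$ and $\log a/\log a_0$ have bounded derivatives in $b$ of each order. After division by $k_0$, both displayed expressions are therefore bounded in $\mathcal C^s$, and the first is bounded below. Finally, the change of variable $b\mapsto(t_0-K(a))/d$ has derivative $k(a)\rho/d$, which is bounded below and bounded in $\mathcal C^s$. Composing with its inverse proves (iv). □

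## 3 Lower bounds

### 3.1 Copulas oscillating across their Q-curves

Fix functions $A_0,A_1,A_2\in\mathcal C_c^\infty(1/2,1)$ and $B\in\mathcal C_c^\infty(0,1)$ such that

- $A_2\ge0$ and $A_2\not\equiv0$;
- $A_0=1$ on the support of $A_2$;
- $A_1=1$ on a neighbourhood of the support of $A_0$;
- $B=1$ on $[1/16,3/4]$.

Put $\chi_i(u)=uA_i'(u)$ for $i=1,2$.

**Definition 4.** *For $W=(W_1,W_2)$ with $W_i\in\mathcal C_c^\infty(1/8,1/4)$, and $\theta\ge0$, let*
$$F(u,y)=uy+\chi_1(u)W_1(uy)+\chi_2(u)W_2(uy)+\theta A_0(u)B(y).\tag{3}$$
*Set $V_i(b)=bW_i''(b)$, $V=(V_1,V_2)$, $\theta_1=0$, $\theta_2=\theta$, and*
$$T(a,u)=\sum_{i=1}^2A_i(u)V_i(a-\theta_i),\qquad\beta=\|V\|_\infty,\qquad e=\theta+\beta^2+\|W'\|_\infty+\|W\|_\infty\|V'\|_\infty .$$

The last term of (3) moves the Q-curves where the second oscillation lives, and leaves them in place where the first one lives.

**Proposition 5.** *If $e$ is small enough, then $F$ is a $\mathcal C^\infty$ copula with density at least $1/2$. Uniformly in $(t,r)\in\mathbb U$, with $a=K_F^{-1}(t)$ and $x=x_U(a,r)$, we have $\mathcal G_U(t,r)=x+O(e)$ and*
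$$\mathcal G_F(t,r)-\mathcal G_U(t,r)=T(a,x_1)\,(-x_1,x_2)+O(e).\tag{4}$$
*Moreover, with $c_{ij}(a)=\int_{1/2}^1A_i(u)A_j(u)(u+a^2u^{-3})\,du$,*
$$C(F,U)=\sum_{i,j=1}^2\int_0^1c_{ij}(a)V_i(a-\theta_i)V_j(a-\theta_j)\,da+O(e\beta+e^2).\tag{5}$$

*Proof.* Differentiating (3) gives $\partial_2F=u+O(e)$ and
$$f(u,y)=1+\sum_{i=1}^2\big[\chi_i(u)V_i(uy)+(u\chi_i)'(u)W_i'(uy)\big]+\theta A_0'(u)B'(y).\tag{6}$$
So $f=1+O(\sqrt e)$. Also $F=U$ outside a fixed compact set $S\subset\mathbb U$. This proves the first claim.

Fix an interval $[a_-,a_+]\subset(0,1)$ whose interior contains $U(S)$ and $[1/16,3/8]$. For small $e$ it contains $F(S)$. Outside this interval we have $T=0$, and $F$ and $U$ have the same Q-curves, the same $p$ and the same $K$. It remains to treat $a\in[a_-,a_+]$.

On the curve $F(u,y)=a$,
$$uy=a-\theta A_0(u)B(y)+O(\|W\|_\infty)=a+O(e).$$
We claim that $\chi_i(u)V_i(uy)=\chi_i(u)V_i(a-\theta_i)+O(e)$. If $\chi_1(u)\ne0$, then $A_0(u)=0$, which gives the claim for $i=1$. If $\chi_2(u)\ne0$, then $A_0(u)=1$, which gives it for $i=2$ when $B(y)=1$. When $B(y)\ne1$ and $u>1/2$, we have $uy\notin[1/16,3/8]$, so both $V_2(uy)$ and $V_2(a-\theta)$ vanish.

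By (1) and (6), $p(a,u)=1/u+\partial_uT(a,u)+O(e)$ for $a<u<1$. Since $T(a,a)=T(a,1)=0$,
$$\int_a^up(a,v)\,dv=\log(u/a)+T(a,u)+O(e),\qquad k(a)=\log(1/a)+O(e).$$
The point $(u,y)=x_F(a,r)$ therefore satisfies $\log u=\log x_1-T(a,u)+O(e)$. Both $T$ and $\partial_uT$ are $O(\beta)$, and $\beta^2\le e$. Hence
$$u=x_1(1-T(a,x_1))+O(e),\qquad y=\frac{a+O(e)}u=x_2(1+T(a,x_1))+O(e).$$
Next, $K_F-K_U=O(e)$ gives $K_U^{-1}(t)=a+O(e)$, and so $\mathcal G_U(t,r)=x+O(e)$. This proves (4). To obtain (5), square (4) and integrate, using $dt=k(a)\,da$ and $\log(1/a)\,dr=dx_1/x_1$. □

### 3.2 The effect of an undetectable shift

Let $s\le1/2$. Let $\Omega$ be a nonempty set of powers of $2$ in $[n^{2/5},n^{1/2}]$, with least element $\lambda_*$. Fix a nonzero $\zeta\in\mathcal C_c^\infty(1/8,1/4)$ and a constant $\delta>0$, and take
$$W(b)=-\delta\,\zeta(b)\sum_{\lambda\in\Omega}\lambda^{-s-2}(\cos\lambda b,\ \sin\lambda b).$$
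Write $F^\theta$ for the function (3).

**Proposition 6.** *If $\delta$ is small enough and $0\le\theta\le n^{-1/2}$, then $F^\theta\in\mathbb C_s$. There is a constant $c_1>0$ such that*
$$C(F^0,U)-C(F^\theta,U)=c_1\sum_{\lambda\in\Omega}\lambda^{-2s}\sin(\lambda\theta)+O(n^{-6s/5}).\tag{7}$$

*Proof.* By (6), $f-1=\delta\sum_\lambda\lambda^{-s}g_\lambda+\theta A_0'B'$, where $\|g_\lambda\|_\infty\lesssim1$ and $\|\nabla g_\lambda\|_\infty\lesssim\lambda$. Over dyadic $\lambda$ we have $\sum\lambda^{-s}(1\wedge\lambda h)\lesssim h^s$. Hence $\|f-1\|_{\mathcal C^s}\lesssim\delta+\theta$, and $F^\theta\in\mathbb C_s$.

We have $\beta\lesssim\lambda_*^{-s}$, $\|W'\|_\infty\lesssim\lambda_*^{-s-1}$ and $\theta\le\lambda_*^{-1}$. Since $\sqrt n\le\lambda_*^{5/4}$, we also have
$$\|W\|_\infty\|V'\|_\infty\lesssim\lambda_*^{-s-2}n^{(1-s)/2}\le\lambda_*^{-2s}.$$
So $e\lesssim\lambda_*^{-2s}$, and the remainder in (5) is $O(\lambda_*^{-3s})$.

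In (5), the $(1,1)$ term does not depend on $\theta$. By a translation, the $(2,2)$ term changes by $O(\theta\beta^2)$. For the two cross terms, note that
$$V(b)=\delta\,b\,\zeta(b)\sum_{\lambda\in\Omega}\lambda^{-s}(\cos\lambda b,\ \sin\lambda b)+O(\lambda_*^{-s-1}).$$
With $g(a)=c_{12}(a)a^2\zeta(a)^2$, their sum is therefore
$$2\delta^2\sum_{\lambda,\mu\in\Omega}(\lambda\mu)^{-s}\int g(a)\cos(\lambda a)\sin(\mu(a-\theta))\,da+O(\lambda_*^{-2s-1}).$$
Every nonzero frequency $\lambda\pm\mu$ has modulus at least $\lambda_*$. Integration by parts shows that the integral equals
$$-\tfrac12\sin(\lambda\theta)\,\mathbf 1_{\lambda=\mu}\int g+O(\lambda_*^{-1}).$$
All errors are $O(\lambda_*^{-3s})=O(n^{-6s/5})$. This gives (7) with $c_1=\delta^2\int g$, which is positive because $A_1A_2=A_2$. □

### 3.3 Proof of the lower bounds in Theorems 1 and 2

We use two standard reductions [13, Theorems 2.2 and 2.5]. Let KL denote the Kullback–Leibler divergence for one observation, so that $\mathrm{KL}(f,g)\le\int(f-g)^2/g$.

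- If two laws satisfy $n\,\mathrm{KL}\lesssim1$ and their parameters are at distance $\Delta$, the minimax risk is $\gtrsim\Delta$.
- The same holds if $P_0,\dots,P_{M_0}$, with $M_0\ge2$, have parameters at mutual distance at least $\Delta$ and satisfy $n\,\mathrm{KL}(P_j,P_0)\le(\log M_0)/10$.

In Theorem 2 we may assume $n\le m$ by symmetry. We take $G=U$, so the second sample adds nothing to the divergence.

**The case $s\le1/2$.** Compare $F^0$ with $F^\theta$ for $\theta=n^{-1/2}$. Their densities differ by $\theta A_0'B'$, so $n\,\mathrm{KL}\lesssim1$. On $\Omega$ we have $\sin(\lambda\theta)\ge\lambda\theta/2$.

First take $\Omega=\{\lambda\}$ with $\sqrt n/2<\lambda\le\sqrt n$. By (7) the contrasts differ by $\gtrsim n^{-s}$, which proves the lower bound of Theorem 2 for $s<1/2$. By (4), both generators are uniformly within $O(n^{-s/2})$ of $\mathcal G_U$. Hence
$$n^{-s}\lesssim|C(F^0,U)-C(F^\theta,U)|\lesssim n^{-s/2}\|\mathcal G_{F^0}-\mathcal G_{F^\theta}\|_{L^1}.$$
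This proves the lower bound of Theorem 1 for $s\le1/2$.

For $s=1/2$, let $\Omega$ instead contain all powers of $2$ in $[n^{2/5},n^{1/2}]$. The sum in (7) has $\asymp\log n$ terms, each at least $n^{-1/2}/2$, and the remainder is $O(n^{-3/5})$. The contrasts thus differ by $\gtrsim n^{-1/2}\log n$.

**The contrast for $s>1/2$.** Fix $F\in\mathbb C_s$ with $F\ne U$, so that $C(F,U)>0$. Cut the segment of mixtures from $U$ to $F$ into $\lceil\sqrt n\rceil$ equal steps. Along one of them the contrast with $U$ changes by $\gtrsim n^{-1/2}$, while $n\,\mathrm{KL}\lesssim1$.

**The generator for $s>1/2$.** Let $h=n^{-1/(2s+1)}$ and $m_h=\lfloor1/(8h)\rfloor$, and fix a nonzero $\varphi\in\mathcal C_c^\infty(0,1)$. For $\omega\in\{0,1\}^{m_h}$, define $F_\omega$ by (3) with $\theta=0$, $W_2=0$ and
$$W_1(b)=\delta h^{s+2}\sum_{i=1}^{m_h}\omega_i\,\varphi\Big(\frac{b-1/8}h-i+1\Big).$$
By (6), the derivatives of order $j$ of $f-1$ are $O(\delta h^{s-j})$. For small $\delta$ we thus have $F_\omega\in\mathbb C_s$ and $n\,\mathrm{KL}(F_\omega,U)\lesssim\delta^2m_h$.

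Here $e\lesssim h^{2s}+h^{s+1}$ and $\|V'\|_\infty\lesssim h^{s-1}$. Since $s>1/2$, it follows that $e(1+\|V'\|_\infty)=o(h^s)$. In (4), where $a=x_1x_2$, we may therefore replace $x$ by $\mathcal G_U(t,r)$ with total error $o(h^s)$. As $\mathcal G_U$ preserves Lebesgue measure,
$$\|\mathcal G_{F_\omega}-\mathcal G_{F_{\omega'}}\|_{L^1}\ge\int|A_1|\cdot\int|V_1^\omega-V_1^{\omega'}|-o(h^s).$$
The Varshamov–Gilbert bound [13, Lemma 2.9] provides the zero word and at least $2^{m_h/8}$ others, at mutual Hamming distance at least $m_h/8$. Their generators are $\gtrsim h^s$ apart. For small $\delta$, the second reduction gives the bound $h^s=\psi_s(n)$. □

## 4 Empirical strips

### 4.1 Sorting the sample

Up to constants we may assume that the sample is $X^1,\dots,X^{2n}$. Let $F_n$ be the empirical d.f. of its first half.

**Definition 7.** *Sort the second half by increasing $F_n(X^i)$, breaking ties by index. Let $X_{[1]},\dots,X_{[n]}$ be the abscissas in that order. For an interval $J\subset(0,1)$ put*
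$$\widehat H_J(u)=\frac1{|J|}\int_J\mathbf 1\{X_{[\lceil nt\rceil]}\le u\}\,dt,\qquad H_J(u)=\frac1{|J|}\int_JH(t,u)\,dt .$$
*Put also*
$$\widehat K(a)=\tfrac1n\#\{i>n:F_n(X^i)\le a\},\qquad\widehat\ell(t)=\inf\{u\in[0,1]:\widehat K(F_n(u,1))\ge t\}.$$

Let $M(t,u)=tH_{(0,t)}(u)$ and $\widehat M(t,u)=t\widehat H_{(0,t)}(u)$. Both are nondecreasing and 1-Lipschitz in $t$. Define
$$D(t,u)=\tfrac1n\#\{i>n:F_n(X^i)\le K^{-1}(t),\ X_1^i\le u\}-M(t,u).$$
The points with $F_n(X^i)\le K^{-1}(t)$ come first in the sorted list, and their proportion is $t+D(t,1)$. Hence
$$\widehat M\big(t+D(t,1),u\big)=M(t,u)+D(t,u).\tag{8}$$

For the rest of this section we keep the notation of Section 2.2 and assume
$$d\ge n^{-\kappa},\qquad\kappa=\frac{2s+1}{2s+2}.$$
Write $\nu=nd$ and $\phi(R)=\sqrt{d/n}\,(R/d)^\sigma$. Note that
$$1/n\le\sqrt{R/n}\le\phi(R)\qquad\text{for }1/n\le R\le d.\tag{9}$$
From now on $\|\cdot\|_q$ is the $L^q(\mathbb P)$ norm, and $q$ is fixed with $q\ge4$ and $q\sigma>1$.

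### 4.2 Oscillations of the process $D$

**Lemma 8.** *For $t\in N$, $u\in[0,1]$ and $1/n\le R\le c_0d$,*
$$\|D(t,1)\|_q\le\Lambda\sqrt{d/n},\qquad\|\omega_u(R)\|_q\le\Lambda\phi(R),$$
*where $\omega_u(R)=\sup_{|t-t_0|\le R}|D(t,u)-D(t_0,u)|$.*

*Proof.* Take $t<t'$ in $N$ with $t'-t\ge1/n$. Put $a=K^{-1}(t)$, $a'=K^{-1}(t')$ and $\delta=a'-a$.

*Step 1: the empirical curves on a vertical line.* Fix $v\in(0,1)$. For $i\le n$, let $\xi_i=F(v,X_2^i)$ if $X_1^i\le v$, and $\xi_i=F_1(X_1^i)$ otherwise. These variables are i.i.d. uniform, and $nF_n(v,y)=\#\{i\le n:\xi_i\le F(v,y)\}$. Consequently
$$F_n(v,y)\le a\iff F(v,y)<\xi_{(\lfloor na\rfloor+1)}=:a+S_v .$$
Define $S_v'$ in the same way from $a'$. The law of $(S_v,S_v')$ does not depend on $v$.

Bernstein's inequality gives $\mathbb P(|S_v|\ge b)\le2\exp(-cnb^2/\rho)$ for $0\le b\le\rho/8$, and likewise for $S_v'$. A difference of uniform order statistics has a beta law, whence
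$$\|S_v'-S_v\|_q\lesssim\sqrt{\delta/n}+1/n.$$
Let $E_v=\{|S_v|\vee|S_v'|\le\rho/8\}$. Since $n\rho\gtrsim n^{1-\kappa}/\log n$, we have $\mathbb P(E_v^c)^{1/q}\lesssim1/n$.

*Step 2: the conditional mean.* Given the first half of the sample, $D(t,u)$ has mean
$$\widetilde D(t,u)=\int_0^u\!\int_a^{a+S_v}p(b,v)\,db\,dv .$$
Thus $\widetilde D(t',u)-\widetilde D(t,u)$ is the integral over $v\in(0,u)$ of
$$\int_{a'+S_v}^{a'+S_v'}p(b,v)\,db+\int_0^{S_v}\big[p(a'+b,v)-p(a+b,v)\big]\,db.\tag{10}$$
We apply Minkowski's integral inequality. Off $E_v$, expression (10) is $O(1)$ because $\int p(b,v)\,db=f_1(v)$. This contributes $O(1/n)$.

On $E_v$, the first term is $O(|S_v'-S_v|/v)$ and vanishes unless $F_1(v)>a_0-\rho/4$. The integral of $1/v$ over that range is $O(k_0)$. So this term contributes $O\big(k_0(\sqrt{\delta/n}+1/n)\big)$.

By Proposition 3(ii), the second term on $E_v$ contributes at most
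$$\int_{|b|\le\rho/8}2e^{-cnb^2/(q\rho)}\int_0^1|p(a'+b,v)-p(a+b,v)|\,dv\,db\lesssim k_0\sqrt{\rho/n}\,(\delta/\rho)^{\bar s}.$$
With Proposition 3(i) and (9), we obtain $\|\widetilde D(t',u)-\widetilde D(t,u)\|_q\le\Lambda\phi(t'-t)$. The argument used for the first term also gives
$$\|\widetilde D(t,1)\|_q\lesssim k_0\sqrt{\rho/n}+1/n\le\Lambda\sqrt{d/n}\qquad(t\in N).$$

*Step 3: the second half of the sample.* A binomial proportion with parameter $\pi$ deviates from $\pi$ by $O(\sqrt{\pi(1-\pi)/n}+1/n)$ in $L^q$. For the increment of $D$, the conditional parameter is
$$\pi=\int_0^u\!\int_{a+S_v}^{a'+S_v'}p(b,v)\,db\,dv.$$
As in Step 2, $\|\pi\|_q\lesssim k_0\|\delta+S_v'-S_v\|_q+1/n\le\Lambda(t'-t)$. By (9),
$$\|D(t',u)-D(t,u)\|_q\le\Lambda\phi(t'-t).\tag{11}$$
For $D(t,1)$ the parameter is $\pi=t+\widetilde D(t,1)$, and $\pi(1-\pi)\le2d+|\widetilde D(t,1)|$. This gives the first claim.

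*Step 4: chaining.* On $[t_0-R,t_0+R]$ use the nested grids of mesh $R2^{-j}$, stopping at a mesh in $[1/n,2/n)$. By (11), the maximum of $|D(t,u)-D(t_0,u)|$ over the last grid has $L^q$ norm at most
$$\Lambda\sum_{j\ge0}2^{j/q}\phi(R2^{-j})\le\Lambda\phi(R).$$
Since $M+D$ is monotone and $M$ is 1-Lipschitz in $t$, the points between grid nodes add at most $2/n$. □

### 4.3 Strips and endpoints

**Proposition 9.** *Let $J\ni t_0$ be an interval of length $\eta d$, where $\nu^{-1/2}\le\eta\le c_0/2$. Then*
$$\sup_u\|\widehat H_J(u)-H_J(u)\|_2\le\Lambda\,\nu^{-1/2}\eta^{\sigma-1}.\tag{12}$$
*Moreover,*
$$\|\widehat\ell(t_0)-\ell(t_0)\|_2\le\Lambda\nu^{-1/2}.\tag{13}$$

*Proof.* Let $t_1<t_2$ be the endpoints of $J$. Put $h=\eta d$, $D_0=D(t_0,1)$ and $R=h+|D_0|$. By Lemma 8, $\mathbb P(R>c_0d)\le\Lambda/\nu$. Since $|\widehat H_J-H_J|\le1$, we may restrict attention to the event $\{R\le c_0d\}$.

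Apply (8) at $t_i-D_0$ and use that $\widehat M$ is 1-Lipschitz. This gives
$$|\widehat M(t_i,u)-M(t_i-D_0,u)-D(t_0,u)|\le\omega_1(R)+\omega_u(R),\qquad i=1,2.$$
The term $D(t_0,u)$ cancels on subtraction, so
$$h|\widehat H_J(u)-H_J(u)|\le2\omega_1(R)+2\omega_u(R)+\Big|\int_0^{-D_0}\big[H(t_2+b,u)-H(t_1+b,u)\big]\,db\Big|.\tag{14}$$
By Proposition 3(iii) the last term is $O(|D_0|\eta^\sigma)$, whose $L^2$ norm is at most $\Lambda\phi(h)$.

Since $h\ge\sqrt{d/n}$, we have $\|R\|_4\le\Lambda h$, and hence $\mathbb P(R\ge2^jh)^{1/4}\le\Lambda2^{-j}$. Splitting according to the dyadic size of $R$,
$$\|\omega_u(R)\mathbf 1_{R\le c_0d}\|_2\le\sum_{j\ge0}\|\omega_u(2^{j+1}h\wedge c_0d)\|_4\,\Lambda2^{-j}\le\Lambda\phi(h).$$
Dividing (14) by $h$ proves (12).

For (13), take any $0<\eta\le c_0/2$. For $|j|\le2$ put $\tau_j=t_0+j\eta d$ and $a_j=K^{-1}(\tau_j)$. Suppose that
$$|D(\tau_{\pm1},1)|<\eta d,\qquad F_n(\ell(\tau_{-2}),1)\le a_{-1},\qquad F_n(\ell(\tau_2),1)\ge a_1 .$$
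Then $\widehat K(a_{-1})<t_0<\widehat K(a_1)$. Hence $\ell(\tau_{-2})\le\widehat\ell(t_0)\le\ell(\tau_2)$, and $|\widehat\ell(t_0)-\ell(t_0)|\lesssim\eta$.

The proportions $F_n(\ell(\tau_{\pm2}),1)$ have means $a_{\pm2}$ and $L^4$ deviations $O(\sqrt{\rho/n})$, while $|a_{\pm2}-a_{\pm1}|\asymp\eta\rho$. By Lemma 8 and Markov's inequality, the displayed conditions fail with probability at most $\Lambda(\eta\sqrt\nu)^{-4}$. Integrating this tail bound, with $|\widehat\ell-\ell|\le1$, gives (13). □

## 5 Upper bounds

By (2), it is enough to treat the first coordinate $\gamma$. The second is handled by exchanging the coordinates of the observations.

### 5.1 From conditional d.f.'s to quantiles

Given an estimate $\widehat H(t,u)\in[0,1]$, define
$$\widehat\gamma(t,r)=\widehat\ell(t)+\int_{\widehat\ell(t)}^1\mathbf 1\{\widehat H(t,u)<r\}\,du.\tag{15}$$

**Lemma 10.** *Fix $t=t_0$, omit it from the notation, and put $\mathcal E=\int_\ell^1(\widehat H-H)^2du$. Then*
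$$\int_0^1(\widehat\gamma-\gamma)^2dr\le2|\widehat\ell-\ell|^2+\Lambda\mathcal E.\tag{16}$$
*If $g$ is $\Lambda$-Lipschitz on $[0,1]$ and $|g|\le1$, then*
$$\Big|\int_0^1g\,(\widehat\gamma-\gamma)\,dr+\int_\ell^1g(H)(\widehat H-H)\,du\Big|\le|\widehat\ell-\ell|+\Lambda\mathcal E.\tag{17}$$

*Proof.* Expression (15) is 1-Lipschitz in $\widehat\ell$, so it suffices to treat $\widehat\ell=\ell$. In that case
$$\widehat\gamma(r)-\gamma(r)=\int_\ell^1\big(\mathbf 1\{\widehat H(u)<r\}-\mathbf 1\{H(u)<r\}\big)\,du .$$
Let $Z_r$ be the set where the integrand is nonzero. Any measurable set $Z$ satisfies $\int_Z|u-c|\,du\ge|Z|^2/4$ for every $c$. Also $|u-\gamma(r)|\le\Lambda|H(u)-r|$ on $[\ell,1]$. Thus
$$|\widehat\gamma(r)-\gamma(r)|^2\le|Z_r|^2\le\Lambda\int_{Z_r}|H(u)-r|\,du.$$
Since $u\in Z_r$ only if $r$ lies between $H(u)$ and $\widehat H(u)$, integration in $r$ gives (16). By Fubini's theorem,
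$$\int_0^1 g\,(\widehat\gamma-\gamma)\,dr=-\int_\ell^1\!\int_{H(u)}^{\widehat H(u)}g(r)\,dr\,du,$$
which gives (17). □

### 5.2 Proof of the upper bound in Theorem 1

If $d(t)<n^{-\kappa}$, put $\widehat\gamma(t,\cdot)=0$. These ranks contribute at most $2n^{-\kappa}\le2\psi_s(n)^2$ to the squared loss.

Otherwise take $t_0=t$, $\eta=\nu^{-1/\max(2,2s+1)}$ and $l=\lceil s\rceil$. Let $J_i=[t-i\eta d,t]$ for $1\le i\le l$. Use (15), with $\widehat H(t,u)$ the projection on $[0,1]$ of
$$\sum_{i=1}^l(-1)^{i-1}\binom li\widehat H_{J_i}(u).$$
This combination of averages reproduces the value at $t$ of every polynomial of degree less than $l$. By Proposition 3(iv) and (12), for $u\ge\ell(t)$,
$$\|\widehat H(t,u)-H(t,u)\|_2\le\Lambda\big(\eta^s+\nu^{-1/2}\eta^{\sigma-1}\big)\le\Lambda\psi_s(\nu).$$
Since $\nu^{-1/2}\le\psi_s(\nu)$, (13) and (16) yield
$$\mathbb E\int_0^1(\widehat\gamma-\gamma)^2(t,r)\,dr\le\Lambda\,d(t)^{-2s/\max(2,2s+1)}\,\psi_s(n)^2 .$$
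The exponent of $d(t)$ exceeds $-1$ and $\Lambda$ is a power of $\log(2/d(t))$. Integration in $t$ therefore gives $\mathbb E\|\widehat\gamma-\gamma\|_{L^2}^2\lesssim\psi_s(n)^2$. □

### 5.3 Proof of the upper bound in Theorem 2

**The estimator.** Call *blocks* the intervals $[b,2b]$ and $[1-2b,1-b]$, for $b\in\{1/4,1/8,\dots\}$ with $b\ge n^{-1/2}$. The *cells of generation $j$* of a block $I$ are its $2^j$ equal subintervals. Let $j_I$ be the largest integer with $4^{j_I}\le nb/2$.

For $t$ in a cell $J$ of generation $j_I$, use (15) with $\widehat H(t,\cdot)=\widehat H_J$. Outside the blocks, a set of length at most $4n^{-1/2}$, put $\widehat\gamma=0$. Do this for both coordinates and both samples, and set
$$\widehat C=\int_{\mathbb U}|\widehat{\mathcal G}_F-\widehat{\mathcal G}_G|^2 .$$
Neither $s$ nor $L$ enters this definition.

**The quadratic terms.** On a block $I$ we have $b\le d(t)\le2b$, so we may take $\nu=nb$ in the estimates. Fix $j_0$ with $2^{-j_0}\le c_0/2$. Proposition 9 applies to every cell $J$ of generation $j\in[j_0,j_I]$ and gives
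$$\sup_u\|\widehat H_J(u)-H_J(u)\|_2\le\Lambda\nu^{-1/2}2^{j(1-\sigma)}.\tag{18}$$
Write $\Delta=\widehat H-H$. Since $2^{j_I}\asymp\sqrt\nu$, (18) and Proposition 3(iii) give, for $t\in I$,
$$\sup_u\|\Delta(t,u)\|_2\le\Lambda\nu^{-1/2}2^{j_I(1-\sigma)}\le\Lambda\nu^{-\sigma/2}.\tag{19}$$
The sum of $\Lambda\sqrt b$ over all blocks is $O(1)$. By (13) and (16),
$$\mathbb E\|\widehat\gamma_F-\gamma_F\|_{L^2}^2\lesssim n^{-\sigma}\lesssim\varepsilon_s(n).\tag{20}$$

**The linear terms.** Let $g=\gamma_F-\gamma_G$. We claim that
$$\mathbb E|\langle g,\widehat\gamma_F-\gamma_F\rangle|\lesssim\varepsilon_s(n).\tag{21}$$
By (17), (13) and (19), up to an error of mean absolute value $O(n^{-\sigma})$, this scalar product equals $-\sum_I\langle w,\Delta\rangle_I$. Here $\langle\cdot,\cdot\rangle_I$ is the scalar product on $I\times(0,1)$, and
$$w(t,u)=\mathbf 1\{u>\ell(t)\}\,g(t,H(t,u)).$$
The function $w$ is deterministic and bounded by $1$.

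Let $\Pi_j$ denote averaging in $t$ over the cells of generation $j$. Proposition 3(iii), applied to $F$ and to $G$, gives
$$\|w-\Pi_jw\|_{L^1(I\times(0,1))}\le\Lambda\,b\,2^{-j\bar s},\qquad j\ge j_0 .$$
Since the $\Pi_j$ are nested orthogonal projections,
$$\langle w,\Delta\rangle_I=\langle\Pi_{j_0}w,\Pi_{j_0}\Delta\rangle_I+\sum_{j_0<j\le j_I}\langle\Pi_jw-\Pi_{j-1}w,\Pi_j\Delta\rangle_I+\langle w-\Pi_{j_I}w,\Delta\rangle_I .$$
On a cell $J$ of generation $j\le j_I$, we have exactly $\Pi_j\Delta=\widehat H_J-H_J$. So (18) and (19) give
$$\mathbb E|\langle w,\Delta\rangle_I|\le\Lambda\sqrt b\;n^{-1/2}\sum_{1\le2^j\le\sqrt n}2^{j(1-\bar s-\sigma)} .$$
The exponent $1-\bar s-\sigma$ equals $1-2s$ for $s\le1/2$ and is negative for $s>1/2$. In each of the three regimes, the right side is thus at most $\Lambda\sqrt b\,\varepsilon_s(n)$. Summing over the blocks proves (21).

**Conclusion.** Put $E_F=\widehat\gamma_F-\gamma_F$ and $E_G=\widehat\gamma_G-\gamma_G$. Then
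$$\|\widehat\gamma_F-\widehat\gamma_G\|_{L^2}^2-\|g\|_{L^2}^2=2\langle g,E_F\rangle-2\langle g,E_G\rangle+\|E_F-E_G\|_{L^2}^2 .$$
Apply (20) and (21) to both samples and both coordinates. This gives $\mathbb E|\widehat C-C(F,G)|\lesssim\varepsilon_s(n)+\varepsilon_s(m)\lesssim\varepsilon_s(n\wedge m)$. □

### 5.4 Concluding comment

For $s\le1/2$, the same dyadic sum $n^{-1/2}\sum_\lambda\lambda^{1-2s}$ drives the lower bound (7) and the upper bound (21). It measures the price of not knowing the Q-curves exactly. Above $s=1/2$ the corresponding sum converges, and the contrast recovers the parametric rate although the generator does not.

Our results concern the quadratic cost, a fixed basis and densities bounded below on the square. We do not treat unbounded supports, the rotated contrasts of [4], or its algorithm without sample splitting.
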